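# When are Stable Defeasible Logics Efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maher's well-behaved defeasible logics are required to be *stable*: an inference that is available after a proof remains available when conclusions are inserted into that proof. We ask whether this makes reasoning efficient when inference rules can inspect the proof as a sequence. We consider fixed propositional logics with first-order applicability conditions and no pre-defined sets, on theories without duplicate rules. If conditions use the order and addition of proof positions, then every stable logic has proofs of quadratic length, which is optimal, and its consequences are computable in polynomial time. If conditions may also count, stable logics define exactly the elementary queries. With multiplication as well, they define exactly the recursively enumerable queries. Under the weaker requirement of applicability persistence, order alone gives the elementary queries, and addition gives the recursively enumerable ones.

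## 1 Introduction

A main attraction of defeasible logics is the low cost of reasoning in them. The consequences of a propositional theory in $DL(\partial)$ can be computed in linear time [10], and $DL(\partial_{||})$ was designed for very large data sets [12]. These results are proved for particular logics, from the form of their inference rules.

Maher [11] has proposed a general class of *well-behaved* defeasible logics, and proved that its members are coherent. The central requirement is stability, a monotonicity property of inference rules with respect to the subsequence order on proofs. Efficiency is one of the motives for the proposal, but complexity and computability are set aside there. So it is natural to ask whether stability, by itself, limits the cost of reasoning.

The answer is easy when a rule can only test whether a conclusion occurs in the proof, as in the syntax finally adopted in [11]. Repetitions are then useless, and all consequences can be collected greedily. But stability is a property of sequences, and the traditional format for inference rules [1] refers to positions in a proof. The examples in [11] include rules that test the length of the proof, read only its second half, or count the occurrences of a conclusion. The last of these is stable, and needs repeated conclusions. For rules of this kind there is no evident bound on the length of a proof.

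We answer the question for five languages of conditions, each extending the one before. We do the same for *applicability persistence*, the weakening of stability in which conclusions are only added at the end of a proof. The results are shown below. The logic is fixed and uses no pre-defined sets, and the input is a propositional theory without duplicate rules.

| Access to the proof | Stable logics | Applicability persistent logics |
|---|---|---|
| membership tests | in polynomial time | the same logics |
| with order of positions | in polynomial time | exactly the elementary queries |
| with addition | in polynomial time | exactly the r.e. queries |
| with counting | exactly the elementary queries | exactly the r.e. queries |
| with multiplication | exactly the r.e. queries | exactly the r.e. queries |

The third row is the main point. In one and the same language, persistent logics can be undecidable, while every stable logic has quadratic proofs. Thus the choice of subsequences rather than prefixes in the definition of stability has a large computational effect. The fourth row shows the limit of this effect. With counting, stability still guarantees decidability, but the cost can exceed any given tower of exponentials. To our knowledge these questions have not been studied before. The tools we take from logic and arithmetic are credited where they are used.

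Section 2 gives the definitions, and Section 3 illustrates the obstacles to bounding proofs. Section 4 proves the upper bounds for stable logics. Section 5 constructs stable logics of high complexity. Section 6 treats persistence, and Section 7 concludes.

## 2 Defeasible Logics

Section 2.1 follows [11], apart from our conventions on queries and duplicate rules.

### 2.1 Theories and Proofs

A *defeasible theory* $D=(F,R,>)$ consists of finite sets of facts and labelled rules, and an acyclic superiority relation on the rules. A rule $r$ has a set $A(r)$ of literals as antecedent, one of three arrows, and a literal as consequent. $R[q]$ is the set of rules with consequent $q$. We write $\mathit{Lit}$ for the set of literals over the propositions of $D$, and $n$ for its size.

We assume that $n\ge2$, and that there are no *duplicate rules*: distinct rules differ in antecedent, arrow or consequent. Hence $|R|\le 3n2^n$.

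A *defeasible logic* has finitely many tags $+d$ and $-d$, each with one inference rule

> We may append $\pm d\,q$ to $P$ if $C(q,P)$.

The expression $\pm d\,q$ is a *conclusion*. For a conclusion $c$, we write $C_c(P)$ for the corresponding instance of the *applicability condition* $C$. A *proof* is a finite sequence of conclusions, each of which may be appended to the sequence before it. A *consequence* is a conclusion that occurs in some proof. Concatenation is written $P;Q$ or $PQ$. As in [11], every logic contains the usual rules for $+\Delta$ and $-\Delta$. These use $P$ only in positive membership tests, and play no part in our constructions.

**Definition 1 ([11]).** A logic is *stable* if, for every theory, every conclusion $c$, and all proofs $P$ and $Q$ such that $P$ is a subsequence of $Q$, $C_c(P)$ implies $C_c(Q)$. It is *applicability persistent*, or just *persistent*, if this holds whenever $P$ is a prefix of $Q$.

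A *query* $\mathcal Q$ assigns to each theory $D$ a set $\mathcal Q(D)\subseteq\mathit{Lit}$, in a way that respects renaming of propositions and labels. A logic *defines* $\mathcal Q$ if it has a tag $+d$ such that, for every $D$, $+d\,q$ is a consequence exactly when $q\in\mathcal Q(D)$.

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. An *elementary* bound is one of the form $\exp_k$ for a fixed $k$. A query is *elementary* if $q\in\mathcal Q(D)$ is decidable within such a time bound, and *r.e.* if this relation is recursively enumerable. For elementary bounds, it does not matter whether we measure $D$ by $n$ or by its size.

### 2.2 Languages of Applicability Conditions

*Syntactic variables* range over the literals or the rules of $D$. *Position variables* range over $0,\dots,|P|-1$, and $P(i)$ is the conclusion at position $i$. The *theory atoms* are equalities between syntactic variables, $a\in F$, $a={\sim}b$, $a\in A(r)$, $r\in R[a]$, $r>s$, and tests for the sign of a literal and the arrow of a rule.

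**Definition 2.** Each of the following languages is closed under Boolean connectives and first-order quantifiers.

- $\mathcal L_\in$ has syntactic variables, theory atoms, and membership tests $\pm d\,a\in P$.
- $\mathcal L_<$ adds position variables and the atoms $i=j$, $i<j$ and $P(i)=\pm d\,a$.
- $\mathcal L_+$ further adds the atoms $i+j=k$.
- $\mathcal L_\#$ further adds comparisons $|\{x\mid\varphi\}|\le|\{y\mid\psi\}|$. Here $x$ and $y$ are single variables of either kind, and $\varphi$ and $\psi$ are any formulas of the language.
- $\mathcal L_\times$ further adds the atoms $i\cdot j=k$.

An *$\mathcal L$-logic* is a defeasible logic whose conditions are all in $\mathcal L$.

$DL(\partial)$ is an $\mathcal L_\in$-logic. Among the examples in [11], the test $|P|<5$ and references to the first conclusion can be written in $\mathcal L_<$. Membership in the second half of $P$ can be written in $\mathcal L_+$, and numbers of occurrences can be compared in $\mathcal L_\#$. Pre-defined sets, such as the closures of $DL(\partial_{||})$, are discussed after Theorem 1.

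### 2.3 Strong Negation

A logic without pre-defined sets is *well-behaved* [11] if it is stable and, for each $d$, the condition for $-d$ is the strong negation $\mathit{sneg}(C)$ of the condition $C$ for $+d$. Conditions are taken in negation normal form. We need only two clauses of the definition:
$$\mathit{sneg}(A\vee B)=\mathit{sneg}(A)\wedge \mathit{sneg}(B),\qquad \mathit{sneg}(+d\,q\in P)=(-d\,q\in P).$$
The definition in [11] does not cover all our atoms and comparisons. The following holds however it is extended to them and their negations, within the language concerned.

**Proposition 1.** *For every stable logic whose only negative tag is $-\Delta$, there is a well-behaved logic in the same language with the same proofs.*

*Proof.* For each $d\ne\Delta$, replace the condition $C$ for $+d$ by $C\vee(+d\,q\in P)$. Add a rule for $-d$ with condition $\mathit{sneg}(C)\wedge(-d\,q\in P)$.

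No proof can have a first occurrence of $-d\,q$, so the new negative conditions are false on all proofs. If a proof of the original logic contains $+d\,q$, then $C$ holds on one of its prefixes, and so on the proof itself by stability. Hence the added disjunct has no effect on such proofs. By induction on length, the two logics have the same proofs, and the new logic is stable. The $\Delta$ rules already satisfy the requirement on strong negation. ∎

The stable logics constructed in Example 1 and Section 5 all have this form. So our lower bounds for stable logics also hold for well-behaved logics.

## 3 Problems

The usual way to compute consequences is to append each available conclusion once, and stop when nothing new is available. In a stable $\mathcal L_<$-logic this can stop too early.

**Example 1.** Let $+o$ have the condition *true*, and let $+d\,q$ have the condition
$$\exists r\in R[q]\ \forall a\in A(r)\ \exists i\ \big(P(i)=+d\,a\ \wedge\ \forall b\ \exists j\ (i<j\wedge P(j)=+o\,b)\big).$$
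Inserting conclusions cannot falsify this condition, so the logic is stable.

Let $D_h$ consist of the rules ${\Rightarrow}\,p_1$ and $p_i\Rightarrow p_{i+1}$ for $1\le i<h$, so that $n=2h$. Then $+d\,p_h$ is a consequence. In any proof of it, all $n$ conclusions $+o\,b$ occur between the first occurrences of $+d\,p_i$ and $+d\,p_{i+1}$, for each $i<h$. The proof therefore has length at least $n(n/2-1)$.

With addition, the repetition needed for the next inference can depend on the length of the proof so far.

**Example 2.** Change the condition for $+d\,q$ to
$$\exists r\in R[q]\ \forall a\in A(r)\ \exists i\ \exists j\ (P(i)=+d\,a\ \wedge\ i+i=j).$$
This logic is persistent. Let $x_i$ be the position of the first $+d\,p_i$ in a proof from $D_h$. Then $x_{i+1}>2x_i$, so every proof of $+d\,p_h$ has length at least $2^{h-1}$.

The logic is not stable: $+d\,p_2$ may follow the proof $+d\,p_1$, but not the proof $+o\,p_1;+d\,p_1$.

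We must show that no stable $\mathcal L_+$-logic can imitate this doubling. Bounding each stage of a proof in terms of the earlier stages would not be enough. Instead, we will lengthen all the stages by a common factor, apply stability, and then shorten them all together.

## 4 How Long Must a Proof Be?

### 4.1 Simple Sets

For $B\ge2$, call a subset of $\mathbb N^p$ *$B$-simple* if it is a Boolean combination, of any size, of

- inequalities $a_0+a_1x_1+\dots+a_px_p\ge0$ with integer coefficients $|a_i|\le B$, and
- congruences $x_i\equiv c\pmod m$ with $1\le m\le B$.

When $p=1$, each of these inequalities has a constant truth value above $B$, so the set is periodic above $B$. This gives:

> (∗) A $B$-simple subset of $\mathbb N$ that contains all sufficiently large numbers contains all numbers greater than $B$.

For $X\subseteq\mathbb N^{p+1}$ and $\bar x\in\mathbb N^p$, let $X_{\bar x}=\{z\mid(\bar x,z)\in X\}$. The next lemma is one step of the known elimination of counting quantifiers from Presburger arithmetic [2, 15, 5]. We give a proof because we need a bound that ignores the size of the Boolean combination.

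**Lemma 1.** *For each $p$ there is an elementary bound $f_p$ with the following property. Suppose $X,Y\subseteq\mathbb N^{p+1}$ are $B$-simple, and all the sets $X_{\bar x}$ and $Y_{\bar x}$ are finite. Then $\{\bar x : |X_{\bar x}|\le|Y_{\bar x}|\}$ is $f_p(B)$-simple.*

*Proof.* Let $K=B!$. Each inequality in the description of $X$ or $Y$ that involves $z$ is equivalent to $z\ge h(\bar x)$ or to its negation, where $h(\bar x)=\lceil u(\bar x)/a\rceil$. Here $1\le a\le B$, and $u$ is affine with integer coefficients of absolute value at most $B+1$. Call these functions $h$, and the constant $0$, *breakpoints*. There are at most $B(2B+3)^{p+1}+1$ of them.

Fix the residues of $\bar x$ modulo $K^2$. This fixes $u(\bar x)$ modulo $aK$. Hence $h(\bar x)=(u(\bar x)+e)/a$ for a fixed $e$ with $0\le e<a$, and $h(\bar x)$ is fixed modulo $K$. A comparison of two breakpoints now becomes an inequality with integer coefficients of absolute value at most $4B^2$. Divide the residue class into *cells* by the truth values of these comparisons, and of the original inequalities that do not involve $z$.

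On a cell, the order of the breakpoints is fixed. Between consecutive breakpoints $0\le h\le z<h'$, membership of $z$ in $X_{\bar x}$ depends only on $z$ modulo $K$. The same holds from the last breakpoint onwards, where by finiteness there are no members. The number of $z\in[h,h')$ in a given residue class modulo $K$ is $(h'-h+e')/K$, where $|e'|<K$ and the integer $e'$ is fixed on the cell.

Summing, $K^2|X_{\bar x}|$ is an integer affine function of $\bar x$ on the cell. Its coefficients have an elementary bound in $B$, since the numbers of breakpoints and of residues do. The same is true of $K^2|Y_{\bar x}|$. So on each cell the comparison is a single inequality with such coefficients. The required set is the union, over the cells, of their parts that satisfy these inequalities. ∎

Taking $Y=\emptyset$ and complementing shows that the lemma also covers bounded quantifiers.

### 4.2 Saturated Proofs

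Let $w_1,\dots,w_m$ be sequences of conclusions of a common length $\ell\ge1$. For $T\ge1$ put
$$U(T)=w_1^T\,w_2^T\cdots w_m^T,$$
where $w^T$ is $T$ copies of $w$. When $m=0$, $U(T)$ is empty.

**Lemma 2.** *Let $C$ be a condition in $\mathcal L_\#$. There is a threshold $T_0$ such that, if $C(q,U(T))$ holds for all sufficiently large $T$, then it holds for all $T\ge T_0$. The threshold can be chosen as follows.*

1. *If $C$ is in $\mathcal L_+$, then $T_0$ depends only on $C$. It is independent of $D$, $q$, $m$, $\ell$ and the $w_i$.*
2. *In general, for fixed $C$, $T_0$ has an elementary bound in $n+m+\ell$.*

*Proof.* The case $m=0$ is trivial. Otherwise, fix $D$, $q$ and the $w_i$.

1\. We separate a position into digits, in the manner of the composition method [6]. Each position of $U(T)$ is uniquely of the form $(iT+z)\ell+b$, with $0\le i<m$, $0\le z<T$ and $0\le b<\ell$. The conclusion at that position is $w_{i+1}(b)$, whatever $z$ is. Positions are ordered lexicographically by $(i,z,b)$. The sum of $(i,z,b)$ and $(i',z',b')$ is $(i'',z'',b'')$ exactly when, for some $\varepsilon,\delta\in\{0,1\}$,
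$$b+b'=b''+\varepsilon\ell,\qquad z+z'+\varepsilon=z''+\delta T,\qquad i+i'+\delta=i''. \tag{1}$$

Rewrite the membership tests in $C$ with position quantifiers, and let $r$ be the resulting quantifier depth. Replace each position variable by its three digits. Then expand the quantifiers over syntactic variables, and over the digits $i$ and $b$, into finite conjunctions and disjunctions.

Theory atoms, atoms about the contents of a position, and the first and third equations of (1) all become truth values. What remains is a formula with the one free variable $T$. Its quantifiers are over variables $z<T$, and are nested to depth at most $r$. Its atoms define $2$-simple sets.

Boolean operations preserve $B$-simplicity. So, applying Lemma 1 once for each level of nesting, this formula defines a $B$-simple set where $B$ depends only on $r$. By (∗) we may take $T_0=B+1$.

2\. This time keep the positions as numbers $x<m\ell T$, and again rewrite membership tests. The atom $P(x)=c$ is the disjunction of the formulas
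$$i\ell T\le x<(i+1)\ell T\ \wedge\ x\equiv b\pmod\ell$$
over the pairs $(i,b)$ with $w_{i+1}(b)=c$. Expand the syntactic quantifiers as before. Where a comparison counts literals or rules, split into cases according to which of them satisfy the counted formula. In each case the count is a constant $s\le n+|R|$, which we replace by $|\{x\in\mathbb N\mid x<s\}|$.

The atoms now define $B$-simple sets for $B=\max(m\ell,\,n+|R|)$. All quantifiers and counts are bounded, and their depth of nesting is bounded in terms of $C$ alone. A fixed number of applications of Lemma 1, followed by (∗), gives the result. ∎

Now fix a logic and a theory. For a set $S$ of conclusions, define
$$\Gamma(S)=\{c\mid C_c(P)\text{ holds for some proof }P\text{ whose elements all lie in }S\}.$$
The operator $\Gamma$ is monotone, and every element of $\Gamma(S)$ is a consequence. Its definition ranges over proofs of all lengths. Under stability, a single proof is enough to evaluate it.

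**Lemma 3.** *Consider a stable $\mathcal L_\#$-logic and sequences $w_1,\dots,w_m$ as above. Let $T_0$ be at least the threshold of Lemma 2 for each condition of the logic. Let $S$ be the set of elements of $w_m$, or $\emptyset$ if $m=0$. Suppose that, for every $T\ge T_0$, $U(T)$ is a proof whose elements lie in $S$. Then, for every $T\ge T_0$:*

1. *$C_c(U(T))$ holds if and only if $c\in\Gamma(S)$;*
2. *$U(T);v$ is a proof for every sequence $v$ of elements of $\Gamma(S)$.*

*Proof.* 1. If $C_c(U(T))$ holds, then $c\in\Gamma(S)$ by definition. Conversely, suppose $C_c(P)$ holds for a proof $P$ with elements in $S$. For every $T\ge\max(T_0,|P|)$, $P$ is a subsequence of the proof $U(T)$: take one element from each copy of $w_m$. By stability, $C_c(U(T))$ holds for all these $T$. By Lemma 2, it holds for all $T\ge T_0$.

2\. By part 1, each element of $v$ may be appended to $U(T)$. By stability, it may still be appended after the earlier elements of $v$. ∎

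### 4.3 The Cost of Reasoning

**Theorem 1.** *Fix a stable logic.*

1. *If it is an $\mathcal L_+$-logic, then every theory with $n$ literals has a proof of length $O(n^2)$ that contains all its consequences. This proof can be computed in polynomial time.*
2. *If it is an $\mathcal L_\#$-logic, the same holds with elementary bounds on the length and the time.*

*Proof.* Let $\tau$ be the number of tags, so that there are $\ell=\tau n$ conclusions. Put $S_0=\emptyset$ and $S_{j+1}=\Gamma(S_j)$. These sets increase, so the least $m$ with $S_{m+1}=S_m$ satisfies $m\le\ell$. Every element of $S_m$ is a consequence. By induction along a proof, every consequence is in $S_m$.

For $1\le j\le m$ the set $S_j$ is nonempty. Let $w_j$ be a sequence of length exactly $\ell$ whose set of elements is $S_j$, and put $U_j(T)=w_1^T\cdots w_j^T$. Choose $T_0$ by Lemma 2, large enough for every condition of the logic and every $j\le\ell$. It is a constant in case 1, and has an elementary bound in $n$ in case 2.

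The empty sequence $U_0(T)$ is a proof. Suppose $U_j(T)$ is a proof for all $T\ge T_0$. By Lemma 3,
$$S_{j+1}=\{c\mid C_c(U_j(T_0))\},\tag{2}$$
and, if $j<m$, then $U_{j+1}(T)$ is a proof for all $T\ge T_0$. Hence $U_m(T_0)$ is a proof that contains every consequence. Its length is at most $T_0\ell^2$.

Equation (2) computes the sets $S_j$ in turn. This takes at most $\ell(\ell+1)$ evaluations of fixed formulas. Each evaluation takes time polynomial in $T_0\ell^2$ and the size of $D$. ∎

By Example 1 and Proposition 1, the quadratic bound is optimal, even for well-behaved $\mathcal L_<$-logics.

The length bound in part 1 uses only one fact about theory atoms: they do not depend on $P$. So it still holds if we add arbitrary relations between literals and rules that are determined by $D$. The time bound still holds if these relations are computable in polynomial time. This covers comparisons between numbers of rules, as allowed in [11]. By induction on strata, it also covers stratified closures, taken as sets of consequences of the lower strata. Nor does part 1 need the assumption on duplicate rules.

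### 4.4 Deleting Repetitions

Maher points out that deleting a repeated conclusion from a proof in a stable logic may not leave a proof. For $\mathcal L_+$ this can always be repaired by rewriting the conditions.

**Theorem 2.** *For every stable $\mathcal L_+$-logic there is a stable $\mathcal L_+$-logic, with the same tags and consequences, in which deleting any non-first occurrence of a conclusion from a proof leaves a proof. The same holds for $\mathcal L_<$.*

*Proof.* Let $T_0$ be the constant from Lemma 2, large enough for all the conditions. Given a sequence $P=c_0\cdots c_{m-1}$ and $1\le j\le m$, obtain $w_j$ from $P$ by replacing every element after the first $j$ by $c_0$. Define
$$C'_c(P)\iff C_c(w_1^{T_0}\cdots w_m^{T_0}).$$

This condition can be written in the same language as $C_c$. A position of the long sequence is a triple $(i,z,b)$, where $i$ and $b$ are positions of $P$ and $z$ has one of $T_0$ values. It holds $P(b)$ if $b\le i$, and $P(0)$ otherwise. Order is lexicographic. Addition is given by (1) with $\ell=m$, which can be expressed using the last position $m-1$. The long sequence has the same set of elements as $P$, so the $\Delta$ rules can be left as they are.

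Let $S_j=\{c_0,\dots,c_{j-1}\}$, and let $\Gamma$ be the operator of the original logic. Call $P$ *admissible* if $c_j\in\Gamma(S_j)$ for every $j<m$. In that case $S_{j+1}\subseteq\Gamma(S_j)$ by monotonicity. Since $S_j$ is the set of elements of $w_j$, induction with Lemma 3 shows that $w_1^T\cdots w_j^T$ is a proof of the original logic for all $j\le m$ and $T\ge T_0$. Applying Lemma 3 once more, for admissible $P$ we have
$$C'_c(P)\iff c\in\Gamma(S_m).$$

By induction on length, the proofs of the new logic are exactly the admissible sequences. The new logic is stable because $\Gamma$ is monotone. Every original proof is admissible, and admissible sequences contain only original consequences, so the consequences agree. Finally, deleting a non-first occurrence preserves admissibility. ∎

## 5 Stable Logics of High Complexity

### 5.1 Defining Queries

We use two known results.

- **(H)** Every elementary, isomorphism-invariant query on finite relational structures is definable by a formula of higher-order logic, that is, of the theory of finite types [9, 8].
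- **(B)** The relations $y=2^x$ and "bit $x$ of $y$ is 1" are first-order definable in $(\{0,\dots,M\},<,+,\times)$, by formulas that do not depend on $M$ (see [15]).

For $t\in\mathbb N$, let $V_0$ consist of $\mathit{Lit}$ and $t$ further points, and let $V_{j+1}$ be the power set of $V_j$. The structure $\mathfrak H_k(D,t)$ consists of $D$, the sorts $V_0,\dots,V_k$, and membership between consecutive sorts.

**Lemma 4.** *Let $\mathcal Q(D,t)\subseteq\mathit{Lit}$ respect renaming and be decidable in time elementary in $n+t$. Then there are $k$ and a first-order formula $\psi$ such that $\mathfrak H_k(D,t)\models\psi(q)$ if and only if $q\in\mathcal Q(D,t)$.*

*Proof.* Apply (H) to the structure with universe $V_0\cup R$ whose relations are given by $\mathit{Lit}$ and the theory atoms. A rule is determined by its antecedent, arrow and consequent. So this universe embeds definably in $V_j$ for a fixed $j$. To do so, code tuples as Kuratowski pairs, raise levels by taking singletons, and mark the three arrows and the elements of $V_0$ by the four definable sets $\emptyset,\{\emptyset\},\{V_0\},\{\emptyset,V_0\}$. The same coding embeds each of the finitely many types of the higher-order formula in some higher $V_{j'}$. Its quantifiers then become first-order quantifiers over definable sets. ∎

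For $M\ge n$ and a bijection $\rho:\mathit{Lit}\to\{0,\dots,n-1\}$, let $\mathfrak A(D,\rho,M)$ consist of $D$, $\rho$ and $(\{0,\dots,M\},<,+,\times)$.

**Lemma 5.** *Let $\mathcal Q$ be a query.*

1. *If $\mathcal Q$ is elementary, there are $k$ and a first-order formula $\theta$ such that, for all $\rho$ and all $M\ge\exp_k(n)$, $\mathfrak A(D,\rho,M)\models\theta(q)$ if and only if $q\in\mathcal Q(D)$.*
2. *If $\mathcal Q$ is r.e., there are a first-order formula $\theta$ and values $M_0(D,q)\in\mathbb N\cup\{\infty\}$, finite exactly when $q\in\mathcal Q(D)$, such that, for all $\rho$ and all $M\ge n$, $\mathfrak A(D,\rho,M)\models\theta(q)$ if and only if $M\ge M_0(D,q)$.*

*Proof.* Take any $\mathcal Q(D,t)$ as in Lemma 4, with its $k$ and $\psi$. In $\mathfrak A(D,\rho,M)$, $n$ is the least number outside the range of $\rho$. By (B) we can express $\exp_k(n+t)\le M$. When this holds, we can represent $V_j$ by the numbers below $\exp_j(n+t)$, with literals numbered by $\rho$ and membership given by bits. Translating $\psi$, we obtain a formula $\chi(q,t)$ that holds exactly when
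$$\exp_k(n+t)\le M\quad\text{and}\quad q\in\mathcal Q(D,t).$$

For part 1, take $\mathcal Q(D,t)=\mathcal Q(D)$ and $\theta(q)=\chi(q,0)$.

For part 2, fix a machine that accepts exactly the encodings of pairs $(D,q)$ with $q\in\mathcal Q(D)$. Let $q\in\mathcal Q(D,t)$ if, for some consecutive numbering of the propositions and rules, the machine accepts $(D,q)$ within $t$ steps. This respects renaming, and trying all numberings takes elementary time. Put $\theta(q)=\exists t\,\chi(q,t)$. Let $M_0(D,q)=\exp_k(n+t)$ for the least $t$ with $q\in\mathcal Q(D,t)$, or $\infty$ if there is no such $t$. ∎

It matters that these statements do not depend on $\rho$. We will read $\rho$ from the proof, and inserting conclusions can change it.

### 5.2 Counting

In $\mathcal L_\#$ we can say that a count equals a position $x$, by comparing it with $|\{y\mid y<x\}|$. We use this to obtain multiplication on a very long initial segment. The numbers involved are least common multiples, a device familiar from lower bounds for Presburger arithmetic [7]. To get stability, the construction has to work however the conclusions are arranged, and has to succeed exactly when there are enough of them.

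**Theorem 3.** *The queries defined by stable $\mathcal L_\#$-logics are exactly the elementary queries. The same holds for well-behaved $\mathcal L_\#$-logics.*

*Proof.* Theorem 1 gives one inclusion. For the other, let $\mathcal Q$ be elementary, and take $k$ and $\theta$ from Lemma 5(1). The logic has a tag $+o$ with condition *true*, and a tag $+d$ whose condition we now construct.

For an arbitrary sequence $P$, let $\mu$ be the minimum, over all literals $a$, of the number of occurrences of $+o\,a$. The condition first requires $\mu\ge1$. Note that $|P|\ge n\mu$. Let $\rho(a)$ be the number of literals $b$ such that the first $+o\,b$ precedes the first $+o\,a$. This is a definable bijection onto $\{0,\dots,n-1\}$.

Put
$$g_0=4n,\quad g_{j+1}=\operatorname{lcm}(1,\dots,g_j),\qquad N_0=\Big\lfloor\frac{\mu-1}4\Big\rfloor,\quad N_{j+1}=\Big\lfloor\frac{N_j}{g_{j+1}}\Big\rfloor.$$
Since $\operatorname{lcm}(1,\dots,g)\ge2^g$ for $g\ge7$ [13], and $g_0\ge8$, we have $g_k\ge\exp_k(n)$. We claim that, for each $j$, one formula of $\mathcal L_\#$ defines the set of positions
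$$Z_j=\{0,\ g_j,\ 2g_j,\ \dots,\ N_jg_j\}$$
for all $D$ and all $P$ with $\mu\ge1$.

*The case $j=0$.* The relation $z<\mu$ is definable by counting. For such $z$, count the positions that hold a $+o$ conclusion with fewer than $z$ earlier occurrences of the same conclusion. Each literal contributes exactly $z$ positions, so the count is $nz$, which is less than $|P|$. Letting $z$ range over the multiples of $4$ below $\mu$ defines $Z_0$.

*From $j$ to $j+1$.* If $Z_j=\{0\}$, then $Z_{j+1}=\{0\}$. Otherwise $g_j$ is definable, as the least nonzero element of $Z_j$. For $a\le g_j$ and $z\le N_j$, the position $zg_j$ is the element of $Z_j$ that has exactly $z$ smaller elements in $Z_j$. Moreover,
$$az=\big|\{x<zg_j \mid x=y+e\text{ for some }y\in Z_j\text{ and }e<a\}\big|,\tag{3}$$
because the set contains $a$ positions from each of $z$ consecutive blocks of length $g_j$. So the product $az$ is definable for such $a$ and $z$. Hence we can define
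$$\{u\mid\text{for every }a\text{ with }1\le a\le g_j\text{ there is }z\le N_j\text{ with }u=az\}.$$
The case $a=1$ says that $u\le N_j$. Given this, the other cases say that each $a$ divides $u$. The set is therefore $Z_{j+1}$, and the claim is proved.

The inequality $N_k\ge g_k$ is now expressible. It says that $Z_k$ has a nonzero element, and that the number of its nonzero elements is at least the least of them. When it holds, (3) defines multiplication on $\{0,\dots,g_k\}$. So we may take as the condition for $+d\,q$:
$$\mu\ge1,\qquad N_k\ge g_k,\qquad\text{and}\qquad\mathfrak A(D,\rho,g_k)\models\theta(q).$$
By Lemma 5(1), on every sequence $P$ this is equivalent to
$$\mu>4(g_1\cdots g_k)\,g_k\qquad\text{and}\qquad q\in\mathcal Q(D).$$
The bound on $\mu$ depends only on $n$, and insertions cannot decrease $\mu$. So the logic is stable. There are proofs with arbitrarily large $\mu$, so it defines $\mathcal Q$. Proposition 1 makes it well-behaved. ∎

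We are free to increase $k$ in this proof. Taking $\mathcal Q(D)=\mathit{Lit}$ gives, for each $k$, a well-behaved $\mathcal L_\#$-logic in which every $+d\,q$ is a consequence but needs a proof longer than $\exp_k(n)$. Its conditions are even invariant under permutations of the proof.

### 5.3 Multiplication

Once multiplication is available on all positions, stability places no limit on the queries defined.

**Proposition 2.** *The queries defined by stable $\mathcal L_\times$-logics are exactly the r.e. queries. The same holds for well-behaved $\mathcal L_\times$-logics.*

*Proof.* The proofs of any $\mathcal L_\times$-logic can be enumerated, so its queries are r.e.

Conversely, let $\mathcal Q$ be r.e., and take $\theta$ from Lemma 5(2). Use $+o$ and $\rho$ as in the previous proof. Let the condition for $+d\,q$ say that every $+o\,a$ occurs in $P$, that $|P|>n$, and that $\mathfrak A(D,\rho,|P|-1)\models\theta(q)$. This holds exactly when every $+o\,a$ occurs and $|P|>\max(n,M_0(D,q))$. So the logic is stable and defines $\mathcal Q$, and Proposition 1 applies. ∎

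## 6 Applicability Persistent Logics

Maher gives a rule, referring to the first position of the proof, that is persistent but not stable. He leaves unsettled whether the two properties differ when a condition can only test membership in the proof. They do not. The argument is an exchange argument of a kind familiar from antimatroids and chip-firing games [4].

**Proposition 3.** *Suppose the conditions of a logic depend on $P$ only through its set of elements. If the logic is persistent, then it is stable.*

*Proof.* We first show, by induction on $|P|+|Q|$, that $P;Q$ is a proof whenever $P$ and $Q$ are. This is clear if $Q$ is empty, so let $Q=Q';c$. By induction, both $P;Q'$ and $Q';P$ are proofs. From $C_c(Q')$, persistence gives $C_c(Q';P)$. The two concatenations have the same elements, so $C_c(P;Q')$ holds, and $P;Q$ is a proof.

Now let $P$ and $Q$ be proofs with $P$ a subsequence of $Q$, and suppose $C_c(P)$ holds. Persistence gives $C_c(P;Q)$. Since $P;Q$ and $Q$ have the same elements, $C_c(Q)$ holds. ∎

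When order is visible, the situation changes. Any condition of the form "some prefix of $P$ satisfies $\varphi$" is persistent, and it can be written by relativising the position quantifiers of $\varphi$. A prefix can therefore serve as a workspace. The first construction below uses nested encodings in the style of Stockmeyer [16]. The second uses the classical definition of multiplication from addition and the set of squares [14].

**Theorem 4.**

1. *The queries defined by persistent $\mathcal L_<$-logics are exactly the elementary queries.*
2. *The queries defined by persistent $\mathcal L_+$-logics are exactly the r.e. queries. The same holds for $\mathcal L_\#$ and $\mathcal L_\times$.*

*Proof.* 1. Consider any $\mathcal L_<$-logic, with $\tau$ tags, and fix $D$ and a conclusion $c$. Expand the syntactic quantifiers in the statement "$P$ is a proof containing $c$". The result is a first-order sentence about ordered words over an alphabet of size $\tau n$. Its quantifier depth is at most some $r$ that is independent of $D$.

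Agreement on all sentences of depth at most $r$ is a congruence for concatenation. For fixed $r$, its number of classes has an elementary bound in the size of the alphabet. (Both are standard consequences of the Ehrenfeucht–Fraïssé theorem.) A shortest proof containing $c$ cannot have two distinct congruent prefixes, since the part between them could be removed. So its length has an elementary bound, and exhaustive search takes elementary time.

Conversely, let $\mathcal Q$ be elementary. Take $k$ and $\psi$ from Lemma 4 for $\mathcal Q(D,t)=\mathcal Q(D)$, and put $t=0$. Introduce tags $+b_0,\dots,+b_k$, each with condition *true*. In any sequence, say that a position with tag $+b_j$ has *level* $j$. A position holding $+b_0\,a$ *denotes* $a$. For $j\ge1$, the *children* of a position $x$ of level $j$ are the positions $y>x$ of level $j-1$ with no position of level $j$ between $x$ and $y$. Then $x$ denotes the set of the denotations of its children, which is an element of $V_j$.

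Equality and membership between denotations are definable in $\mathcal L_<$, by induction on the level. At level $0$, equality means having the same literal. The denotation of $y$ belongs to that of $x$ when it equals the denotation of some child of $x$. Equality at level $j$ then means having the same members.

Call a sequence *full* if every element of every $V_j$, for $j\le k$, is denoted at level $j$. Fullness is expressed by three requirements:

- every literal is denoted at level $0$;
- for $1\le j\le k$, the empty set is denoted at level $j$;
- for $1\le j\le k$, whenever $X$ is denoted at level $j$ and $y$ at level $j-1$, the set $X\cup\{y\}$ is denoted at level $j$.

Full sequences exist. Code a literal $a$ by $+b_0\,a$. Code a set in $V_j$ by any $+b_j$ conclusion followed by the codes of its members. The concatenation of the codes of all elements of $V_k$ is full, and it is a proof.

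On full sequences, $\psi$ translates into an $\mathcal L_<$-formula $\psi^*$, with quantifiers over $V_j$ replaced by quantifiers over positions of level $j$. Let the condition for $+d\,q$ say that some prefix of $P$ is full and satisfies $\psi^*(q)$. This logic is persistent and defines $\mathcal Q$.

2\. Enumerating proofs shows that all these queries are r.e. Conversely, let $\mathcal Q$ be r.e., and take $\theta$ from Lemma 5(2). Introduce tags $+s$ and $+o$, both with condition *true*. Call a sequence $W$ *good* if

- all its tags are $+s$ or $+o$;
- for some position, the earlier positions carry each literal exactly once; and
- the positions with tag $+s$ are exactly the squares below $|W|$.

The last requirement can be written in $\mathcal L_+$. It says that $0$ and $1$ have tag $+s$ and that, whenever $x<y$ are consecutive $+s$ positions, a position $z$ with $0<z-y\le(y-x)+2$ has tag $+s$ exactly when $z-y=(y-x)+2$.

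In a good sequence, the position in the second requirement is $n$. The first position that carries a literal defines a bijection $\rho$ onto $\{0,\dots,n-1\}$. For $(x+1)^2<|W|$, the number $x^2$ is definable as the $+s$ position whose distance to the next one is $2x+1$. Let $M$ be the largest number for which $(2M)^2$ is defined in this way. For $x,y,z\le M$ we have
$$xy=z\iff(x+y)^2=x^2+y^2+2z.$$
Hence, if $M\ge n$, the structure $\mathfrak A(D,\rho,M)$ is definable in $\mathcal L_+$.

Let the condition for $+d\,q$ say that some prefix of $P$ is good, has $M\ge n$, and satisfies $\mathfrak A(D,\rho,M)\models\theta(q)$. This logic is persistent. Good sequences are proofs, and they exist with $M$ arbitrarily large. So $+d\,q$ is a consequence exactly when $M_0(D,q)$ is finite, that is, when $q\in\mathcal Q(D)$. The same logic serves for the two larger languages. ∎

Thus persistence and stability differ in the consequences they allow, and not only in their proofs.

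**Corollary 1.** *Some persistent $\mathcal L_<$-logic defines a query that no stable $\mathcal L_+$-logic defines. Some persistent $\mathcal L_+$-logic defines a query that no stable $\mathcal L_\#$-logic defines.*

*Proof.* Code a binary string of length $h\ge1$ by the theory $D_h$ of Example 1, adding the fact $p_i$ when the $i$th bit is 1. A set of strings then gives a query, which returns $\mathit{Lit}$ on renamings of the codes of its members and $\emptyset$ on all other theories. For the first claim, choose a set that is decidable in exponential time but not in polynomial time. For the second, choose an undecidable r.e. set. Now apply Theorems 1 and 4. ∎

## 7 Conclusion

Stability was introduced in [11] to keep the proof theory of defeasible logics simple and to support the proof of coherence. We have shown that it also limits the cost of reasoning. For first-order conditions that use order and addition on positions, it gives quadratic proofs and polynomial time, and the conditions can be rewritten so that repetitions are unnecessary. Applicability persistence does not even give decidability for these conditions. With counting, well-behaved logics are still decidable, but they define every elementary query. A definition of defeasible logic that aims at efficiency can therefore admit positions and their addition, provided it requires stability, but it must restrict counting within the proof.

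Several questions remain:

- Which restricted forms of counting preserve polynomial time? One candidate is to count only the occurrences of a single conclusion.
- Which polynomial-time queries do stable $\mathcal L_+$-logics define, and are they all defined by stable $\mathcal L_<$-logics? The redundancy of addition for first-order languages with a neutral letter [3] is suggestive here.
- Which stable logics have the linear-time behaviour of $DL(\partial)$?
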